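# Decentralized Actor Critic Against a Best Responder: The Optimal Rate at Every Iterate in Zero-Sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a player in a discounted zero-sum stochastic game who repeatedly deploys a policy, is answered by a best response, and sees only the values of its own actions. We give a decentralized actor whose $k$-th deployed policy is within $\widetilde{\mathcal O}((1-\gamma)^{-2}k^{-1/2})$ of the minimax value at every state, for every $k$. No exploratory deployment is exempt. The bound does not involve the number of states, the number of opponent actions, or a concentrability coefficient. Critic errors enter additively, and the exponent $1/2$ is optimal for deterministic learners. We also determine what the usual KL-regularized actor achieves from the same feedback. As $\gamma\to1$, its worst-case rate after $K$ iterations is $K^{-\Theta((1-\gamma)^2)}$, and the lower bound holds for every schedule whose step size at most doubles between iterations.

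## 1. Introduction

In multi-agent reinforcement learning, a player often cannot observe its opponent's actions. Its critic can then record only the values of its own actions, averaged over the opponent's behavior. A common way to train such a player is to deploy a policy, let the opponent exploit it, and improve the policy using this marginal critic.

Guo, Fu, Yang & Wang (2021) formulate this scheme for zero-sum stochastic games (Shapley, 1953), with a KL-regularized actor and linear critics. They charge the learner for every policy it produces and bound the total optimality gap by $\widetilde{\mathcal O}(\sqrt K/(1-\gamma)^2)$. Their Assumption 4.2, however, requires each player's Bellman backup to be a function of the state and its own action *before* the opponent's action is averaged out. Applied to the zero critic, it forces the reward to ignore both actions at the visited states. Their theorem therefore leaves open whether the guarantee is attainable when the players really interact.

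The obstacle is absent from both matrix games and Markov decision processes (MDPs). A low value at a state may come from a poor choice there, or from a poor choice at a later state toward which the opponent steers. A marginal critic does not separate these causes, so one mistake can stay hidden behind another until both are exploited together.

**Contribution.** We obtain two main results.

1. The guarantee is attainable in every game, and in a stronger form. Each deployed policy is $\widetilde{\mathcal O}((1-\gamma)^{-2}k^{-1/2})$-optimal at all states, without concentrability (Theorem 4.4). Our actor locates mistakes by a sequence of rollbacks and confines exploration to a trust region around a convex hull. We show that this confinement costs only a logarithmic factor.
2. The KL-regularized actor does not attain it. Even with exact critics and best responses, its worst-case total gap is $K^{1-\Theta((1-\gamma)^2)}$ (Theorem 4.6). For this actor, the squared horizon belongs in the exponent.

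**Related work.** Multiplicative weights against a best responder solves matrix games (Freund & Schapire, 1999), and Lockhart et al. (2019) apply the idea to extensive-form games. Natural policy gradient has a rate independent of the state space in MDPs (Agarwal et al., 2021). Policy iteration for stochastic games (Hoffman & Karp, 1966; Pérolat et al., 2015) needs a critic over joint actions.

The closest results concern robust MDPs, where an $s$-rectangular uncertainty set acts as a best responder (Wiesemann et al., 2013). Projected policy gradient finds an $\epsilon$-optimal policy among $\mathcal O(\epsilon^{-4})$ iterates, with constants polynomial in the number of states and a mismatch coefficient (Wang, Ho & Petrik, 2023; Li, Kuhn & Sutter, 2023). Li, Lan & Zhao (2022) prove a linear rate in the $(s,a)$-rectangular case, where the opponent sees the learner's action. Wang et al. (2024) state a linear rate for the $s$-rectangular case. By Proposition 4.5, such a rate cannot hold uniformly with only logarithmic dependence on the number of actions.

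When both players follow a prescribed protocol, self-play methods apply, and some are faster than ours (Daskalakis et al., 2020; Wei et al., 2021; Cen et al., 2023). Liu et al. (2026) obtain $\sqrt K$ regret against an unobserved opponent in tabular episodic games from sampled trajectories. Their guarantee is cumulative and depends on the number of states.

Our rollbacks build on policy switching (Chang et al., 2004). The trust region is related to conservative policy iteration (Kakade & Langford, 2002) and to safe-set expansion (Sui et al., 2015).

**Notations.** We write $H=1/(1-\gamma)$. Distances between distributions are total variation distances, denoted by $\operatorname{dist}$. Inequalities between functions are pointwise, and $C$ denotes an absolute constant.

## 2. Background

A game has a finite or countable state space $\mathcal S$, finite action sets $\mathcal A$ and $\mathcal B$, a transition kernel $P$, rewards $r\in[0,1]$, and a discount factor $\gamma\in(0,1)$. Let $A=|\mathcal A|\ge2$. Player 1 maximizes with a stationary policy $x=(x_s)$, and player 2 minimizes with $y=(y_s)$. The value $V^{x,y}\in[0,1]^{\mathcal S}$ is $1-\gamma$ times the expected discounted reward.

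### 2.1. Bellman Operators

For a bounded function $V$ and a distribution $p$ on $\mathcal A$, define
$$Q_V(s,a,b)=(1-\gamma)r(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V(s'),\qquad \mathbb T_s(p,V)=\min_b\sum_ap(a)Q_V(s,a,b).$$
Let $\mathbb T^xV(s)=\mathbb T_s(x_s,V)$. The fixed point of $\mathbb T^x$ is $V^x=\min_yV^{x,y}$. We use three standard properties.

- **(P1)** If $V\ge W-c$, then $\mathbb T_s(p,V)\ge\mathbb T_s(p,W)-\gamma c$.
- **(P2)** The map $\mathbb T_s(\cdot,V)$ is concave, and it is 1-Lipschitz when $0\le V\le1$.
- **(P3)** If $\mathbb T^xW\ge W-c$, then $V^x\ge W-Hc$. If $\mathbb T^xW\ge W$, then $V^x\ge\mathbb T^xW$.

### 2.2. Minimax Equilibrium

There is a policy $x^*$ with $V^{x^*}=V^*\ge V^x$ for all $x$. We define
$$\operatorname{Gap}(x)=\|V^*-V^x\|_\infty,\qquad \mathcal L(K)=\sum_{k=1}^K\operatorname{Gap}(x_k),$$
where $x_k$ is the $k$-th deployed policy. Each term dominates the corresponding averaged gap of Guo et al. (2021), under any reference distribution.

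### 2.3. Actor Critic

The marginal critic of player 1 is $q^{x,y}_s(a)=\sum_by_s(b)Q_{V^{x,y}}(s,a,b)$. A *best response* to $x$ is a policy $y$ with $V^{x,y}=V^x$. The *KL actor* starts from the uniform policy $x_0$ and sets
$$x_{k+1,s}(a)\propto x_{k,s}(a)\exp\big(\eta_k\,q_s^{x_k,y_k}(a)\big),\qquad y_k\text{ a best response to }x_k.\tag{2.1}$$
This is the scheme of Guo et al. (2021) with an exact critic and an exact inner loop.

We use the following facts about exponential weights (Cesa-Bianchi & Lugosi, 2006). If $g_t\in[0,1]^{\mathcal A}$ and $z_{t+1}\propto z_te^{\eta g_t}$, then for every distribution $p$,
$$\sum_{t=1}^n\langle g_t,p-z_t\rangle\le\frac{\mathrm{KL}(p\|z_1)}\eta+\frac{\eta n}8,\qquad\operatorname{dist}(z_{t+1},z_t)\le\frac\eta4.\tag{2.2}$$
The second bound holds because an exponential tilt moves at speed $\frac12\mathbb E|g_t-\mathbb Eg_t|\le\frac14$.

## 3. Algorithm

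To *deploy* $x$ is to play it and receive a critic $q$. The *observed value* is $v(s)=\langle q_s,x_s\rangle$.

Each state keeps an anchor $\bar x_s$, a recorded value $\bar v(s)$, a convex set $\mathcal C_s$ of certified distributions, and an exponential-weights target $z_s$. The target may be very exploitable, so the state moves toward it only as far as $\mathcal C_s$ allows. An audit then rolls back any state whose loss is too large to be explained by its successors. Each rollback step lowers the bound on the remaining losses, which allows the next step to detect smaller mistakes.

**Algorithm 1: Decentralized Actor Critic with Rollbacks**

*Require:* a bound $\xi\ge0$ on the critic error.

1. Let $x$ be the uniform policy and $\beta=(1+\gamma)/2$.
2. For $j=0,1,2,\dots$, set $\epsilon_j=\max\{\beta^j,26H^2\xi\}$ and $x\leftarrow\textit{Improve}(x,\epsilon_j/(26H))$.

**Algorithm 2: The Subroutine $\textit{Improve}(x,\theta)$**

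Set $\kappa=(1-\gamma)\theta$, $\tau_0=9H\theta$, $\tau_{i+1}=\gamma\tau_i+5\kappa$, and
$$I=\lceil H\log(9H)\rceil,\qquad R=\big\lceil\theta^{-2}\big(2+\log A\cdot\log(e^2/\theta)\big)\big\rceil.$$
Deploy $x$ and observe $v$. Set $\bar x=x$, $\bar v=v$ and $\mathcal C_s=\{x_s\}$, and let each $z_s$ be uniform. Repeat the following *round* $R$ times, then return $\bar x$.

1. **Propose.** Let $p_s=\bar x_s+\lambda_s(z_s-\bar x_s)$, where $\lambda_s\in[0,1]$ is maximal subject to $\operatorname{dist}(p_s,\mathcal C_s)\le\theta$. Declare all states active.
2. **Audit.** For $i=0,\dots,I$, deploy the policy $x^i$ that plays $p_s$ at active states and $\bar x_s$ elsewhere, and observe $q^i,v^i$. If $i<I$, every active state with
$$v^i(s)\le\bar v(s)-\gamma\tau_i-4\kappa$$
becomes inactive and *stores* $g_s=q^i_s$.
3. **Certify.** Every state still active sets $\mathcal C_s\leftarrow\operatorname{conv}(\mathcal C_s\cup\{p_s\})$. If $\lambda_s=1$, it also stores $g_s=q_s^I$.
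4. **Learn.** Every state that stored a vector in this round replaces $z_s$ by the distribution proportional to $z_se^{4\theta g_s}$.
5. **Reset.** Every state with $v^I(s)\ge\bar v(s)+\kappa$ sets $\bar x_s\leftarrow x_s^I$, $\bar v(s)\leftarrow v^I(s)$ and $\mathcal C_s\leftarrow\{x_s^I\}$.

The learner uses neither the opponent's actions nor its policy. The schedule is fixed in advance, so states exchange no information.

### 3.1. Linear Approximation

Suppose the $k$-th critic is $\phi(s,a)^\top\omega_k$, clipped to $[0,1]$, where $\phi$ is private to player 1. The policy at a state depends only on earlier critics at that state. It can therefore be recomputed on demand from $\phi(s,\cdot)$ and the weights $\omega_1,\omega_2,\dots$, using one linear program per round. Neither storage nor computation depends on $|\mathcal S|$.

## 4. Theoretical Results

**Assumption 4.1 (Accuracy).** Whenever $x$ is deployed, the returned critic $q$ takes values in $[0,1]$, and some policy $y$ satisfies
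$$V^{x,y}\le V^x+\xi/2,\qquad\|q-q^{x,y}\|_\infty\le\xi/2.$$
Here $26H^2\xi\le1$.

The case $\xi=0$ is the feedback used in (2.1) and places no restriction on the game. In general, $\xi$ covers sampling error, approximation error and the opponent's suboptimality, all of which may be adversarial. Allowing $\xi>0$ matters, since exact marginal linearity for all opponent policies forces an essentially tabular game (Wang, Liu, Bai & Jin, 2023).

### 4.1. Main Theorem

One call of the subroutine contracts the gap without deploying any policy much worse than its input.

**Proposition 4.2.** Suppose Assumption 4.1 holds, $0<\theta\le1$ and $\xi\le(1-\gamma)\theta$. Every policy $x'$ deployed by $\textit{Improve}(x,\theta)$ satisfies $V^{x'}\ge V^x-10H\theta$. The output satisfies
$$V^{\bar x}\ge V^x-4\theta,\qquad\operatorname{Gap}(\bar x)\le\gamma\operatorname{Gap}(x)+13\theta.$$

**Corollary 4.3.** Let $\xi=0$ and $\epsilon\in(0,1)$. From any policy $x$, one can reach a gap of at most $\epsilon$ in $\widetilde{\mathcal O}(H^4\epsilon^{-2}\log A)$ deployments, each of which has value at least $V^x-\epsilon$ at every state.

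**Theorem 4.4.** Under Assumption 4.1, for every $k\ge1$, the $k$-th policy deployed by Algorithm 1 satisfies
$$\operatorname{Gap}(x_k)\le\frac{C\log(2Hk)}{(1-\gamma)^2}\sqrt{\frac{\log A}{k}}+\frac{36\,\xi}{(1-\gamma)^2}.$$
In particular, $\mathcal L(K)\le\widetilde{\mathcal O}(H^2\sqrt K)+36H^2\xi K$.

The index $k$ counts all deployments, including those inside audits. It does not count samples or the opponent's inner iterations. Exchanging the roles gives the same result for player 2. The proof uses only (P1)–(P3), the existence of $x^*$ and Assumption 4.1, so it also covers $s$-rectangular robust MDPs with compact uncertainty sets.

The resisting-oracle argument of Nemirovski & Yudin (1983) shows that the dependence on $k$ is optimal up to logarithms. We do not claim that the power of $H$ is optimal.

**Proposition 4.5.** For every deterministic learner and every $K$, there are a one-state game with $A\le4K$ and a choice of exact best responses such that $\operatorname{Gap}(x_k)\ge1/(2\sqrt K)$ for all $k\le K$.

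*Proof.* See §A.3. □

### 4.2. The KL Actor

**Theorem 4.6.** Let the policies $x_k$ follow (2.1).

(a) For a constant step size $\eta$, every game satisfies
$$\operatorname{Gap}(x_k)\le\frac32\Big(\frac{\eta+\log A}{\eta(k+1)}\Big)^{1-\gamma}+\frac{\eta(k+1)^\gamma}{2\gamma(1-\gamma)^2}.$$
Thus $\eta=K^{-1/(2-\gamma)}$ gives $\mathcal L(K)=\widetilde{\mathcal O}_\gamma\big(K^{1-(1-\gamma)^2/(2-\gamma)}\big)$.

(b) Let $\gamma\ge1/2$ and $K\ge K_0(\gamma)$. For every positive schedule with $\eta_{k+1}\le2\eta_k$, there is a finite game with $A\le K^{18}$ in which, however ties are broken,
$$\operatorname{Gap}(x_k)\ge K^{-50(1-\gamma)^2}\qquad\text{for all }k\le K.$$

*Proof.* See §A.4 for (a) and §B for (b). □

For $\gamma>0.9$, no such schedule has total gap $\widetilde{\mathcal O}(\sqrt K)$, even if it is tuned to $K$. The hard games have $\exp(\mathcal O(\log^2K))$ states. Part (b) therefore concerns guarantees that, like Theorem 4.4, remain meaningful for large state spaces.

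## 5. Proof of the Main Theorem

Fix a call $\textit{Improve}(x,\theta)$. Since $\xi\le\kappa$ and $V^{x',y}\ge V^{x'}$, every deployment of a policy $x'$ satisfies
$$|v-V^{x'}|\le\kappa,\qquad\langle q_s,p\rangle\ge\mathbb T_s(p,V^{x'})-\kappa\quad\text{for all }s,p.\tag{5.1}$$
Write $V^i=V^{x^i}$. The recorded values $\bar v$ lie in $[0,1]$ and never decrease. Also $\tau_i=\gamma^i\tau_0+5\theta(1-\gamma^i)$, so $\tau_i\le9H\theta$ and $\tau_I\le6\theta$.

The first lemma says that the thresholds $\tau_i$ bound the true losses.

**Lemma 5.1.** Before and after each round, $\bar x_s\in\mathcal C_s$ and
$$\mathbb T_s(\bar x_s,\bar v)\ge\bar v(s)-3\kappa,\qquad\mathbb T_s(p,\bar v)\ge\bar v(s)-8\theta\quad\text{for }p\in\mathcal C_s.\tag{5.2}$$
During each audit, $V^i\ge\bar v-\tau_i$ for $0\le i\le I$.

*Proof.* See §A.1. □

A state learns nothing about its target in a round where it only enlarges its certified set. The second lemma limits the number of such rounds.

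**Lemma 5.2.** A state that resets at most $1/\theta$ times stores a vector in at least $\theta^{-2}\log A$ rounds.

*Proof.* See §A.2. □

**Proof of Proposition 4.2.** We always have $\bar v\ge V^x-\kappa$. By Lemma 5.1, every deployed policy has value at least $V^x-\kappa-9H\theta\ge V^x-10H\theta$. Let $\bar v_{\rm end}$ be the final record. By (5.2) and (P3),
$$V^{\bar x}\ge\bar v_{\rm end}-3\theta\ge V^x-4\theta.\tag{5.3}$$

Let $E=\operatorname{Gap}(x)+\kappa$, so that $\bar v\ge V^*-E$ throughout. Lemma 5.1, (5.1) and (P1) give
$$\langle q^i_s,x^*_s\rangle\ge V^*(s)-\gamma E-\gamma\tau_i-\kappa.\tag{5.4}$$

Suppose $s$ becomes inactive at stage $i$. The same facts and (5.2) give
$$\langle q_s^i,\bar x_s\rangle\ge\bar v(s)-\gamma\tau_i-4\kappa\ge\langle q_s^i,p_s\rangle.$$
Since $\lambda_s>0$, the linear function $\langle q^i_s,\cdot\rangle$ is nonincreasing along the segment from $\bar x_s$ to $z_s$. Hence $\langle q_s^i,z_s\rangle\le\bar v(s)-\gamma\tau_i-4\kappa$.

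If instead $s$ stays active with $\lambda_s=1$, then $\langle q_s^I,z_s\rangle=v^I(s)\le\bar v_{\rm end}(s)+\kappa$. In both cases, (5.4) shows that the stored vector satisfies
$$\langle g_s,x_s^*-z_s\rangle\ge V^*(s)-\bar v_{\rm end}(s)-\gamma E-8\theta.\tag{5.5}$$

Suppose $s$ resets at most $1/\theta$ times. By Lemma 5.2 and (2.2) with $\eta=4\theta$, the left side of (5.5) averages at most $\theta/4+\theta/2$ over the stored vectors. Therefore
$$V^*(s)-\bar v_{\rm end}(s)\le\gamma E+9\theta.\tag{5.6}$$

If $s$ resets more often, its record rises by more than $\kappa/\theta=1-\gamma$. Its initial deficit $d=V^*(s)-\bar v(s)$ is at most $\min\{1,E\}$, so its final deficit is at most $d-(1-\gamma)\le\gamma d\le\gamma E$. Thus (5.6) holds at every state. Combining it with (5.3) proves the proposition. □

**Proof of Corollary 4.3.** Make $J=\lceil H\log(2/\epsilon)\rceil$ calls with $\theta=\epsilon/(26H+4J)$. The final gap is at most $\gamma^J+13H\theta\le\epsilon$. No deployed policy loses more than $4J\theta+10H\theta\le\epsilon$ relative to $x$. Each call makes $1+(I+1)R$ deployments. □

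**Proof of Theorem 4.4.** Call $j$ uses $\theta_j=\epsilon_j/(26H)$, so $\xi\le(1-\gamma)\theta_j$. Since
$$\gamma\epsilon_j+13\theta_j=\beta\epsilon_j\le\epsilon_{j+1},$$
induction shows that its input has gap at most $\epsilon_j$. Every policy it deploys then has gap at most $\epsilon_j+10H\theta_j=\frac{36}{26}\epsilon_j$.

Let deployment $k$ belong to call $j$. The theorem is immediate if $\epsilon_j=26H^2\xi$ or $\epsilon_j\le1/k$. Otherwise $\epsilon_l=\beta^l>1/k$ for all $l\le j$. Summing the lengths of these calls gives
$$k\le CH\log(9H)\sum_{l\le j}\frac{H^2\log A\,\log(2Hk)}{\beta^{2l}}\le\frac{C'H^4\log A\,\log^2(2Hk)}{\epsilon_j^2}.$$
Solving for $\epsilon_j$ completes the proof. □

## A. Proofs of Propositions and Lemmas

### A.1. Proof of Lemma 5.1

The inclusion $\bar x_s\in\mathcal C_s$ holds by construction. Initially $|\bar v-V^x|\le\kappa$, so $\mathbb T^x\bar v\ge\bar v-2\kappa$ and (5.2) holds.

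Assume (5.2) at the start of a round. By (P2), $\mathbb T^{x^0}\bar v\ge\bar v-9\theta$. By (P3), $V^0\ge\bar v-\tau_0$.

Now suppose $V^i\ge\bar v-\tau_i$ with $i<I$. Then at every state,
$$\mathbb T_s(\bar x_s,V^i)\ge\bar v(s)-\gamma\tau_i-3\kappa.\tag{A.1}$$
If $s$ becomes inactive at stage $i$, the right side is at least $v^i(s)+\kappa\ge V^i(s)$. No other state changes its distribution. Thus $\mathbb T^{x^{i+1}}V^i\ge V^i$, and (P3) gives $V^{i+1}\ge\mathbb T^{x^{i+1}}V^i$.

At inactive states, this last function is at least $\bar v-\tau_{i+1}$ by (A.1). At active states it equals
$$V^i(s)\ge v^i(s)-\kappa>\bar v(s)-\tau_{i+1}.$$
This proves the claim about the audit.

Let $\bar v'$ be the record after the round. We have $\bar v'\ge v^I-\kappa\ge V^I-2\kappa$, so
$$\mathbb T_s(x_s^I,\bar v')\ge V^I(s)-2\kappa.$$
If $s$ resets, the right side is at least $\bar v'(s)-3\kappa$, which gives (5.2). Otherwise $\bar v'(s)=\bar v(s)$, and the right side is at least $\bar v'(s)-8\theta$. In that case the anchor and the old points of $\mathcal C_s$ retain their inequalities because $\bar v'\ge\bar v$. Concavity extends the bound to the new convex hull. □

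### A.2. Proof of Lemma 5.2

Fix the state and drop its index. For $\mu,\sigma\in[0,1]$, define
$$U(\mu)=\operatorname{dist}\big(\bar x+\mu(z-\bar x),\mathcal C\big),\qquad U^*(\sigma)=\max_{\mu\in[0,1]}\{\sigma\mu-U(\mu)\},\qquad\Phi=\int_0^1\frac{U^*(\sigma)}\sigma\,d\sigma.$$
The function $U$ is convex, nonnegative and 1-Lipschitz, with $U(0)=0$. Hence $0\le U^*(\sigma)\le\sigma$ and $0\le\Phi\le1$. We follow $\Phi$ through steps 3–5.

*Certify.* Enlarging $\mathcal C$ cannot decrease $U^*$. In a round where nothing is stored, the state stays active with $\lambda\in(0,1)$ and $U(\lambda)=\theta$. Let $\sigma_0\in(0,1]$ be a subgradient of $U$ at $\lambda$. For $\sigma\le\sigma_0$,
$$U(\mu)\ge\max\{0,\theta+\sigma_0(\mu-\lambda)\}\ge\frac{\theta\sigma}{\sigma_0}+\sigma(\mu-\lambda).$$
So $U^*(\sigma)\le\sigma\lambda-\theta\sigma/\sigma_0$ before certification. Afterward $U(\lambda)=0$, and thus $U^*(\sigma)\ge\sigma\lambda$. Integrating over $[0,\sigma_0]$ shows that $\Phi$ rises by at least $\theta$.

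*Learn.* By (2.2), $z$ moves by at most $\theta$. Then $U^*(\sigma)$ changes by at most $\min\{\theta,\sigma\}$, and $\Phi$ falls by at most $\theta\log(e/\theta)$.

*Reset.* The potential falls by at most 1.

If vectors are stored in $n$ rounds, these bounds give
$$(R-n)\theta\le1+1/\theta+n\theta\log(e/\theta).$$
Thus $R\le2\theta^{-2}+n\log(e^2/\theta)$, and the definition of $R$ yields $n\ge\theta^{-2}\log A$. □

### A.3. Proof of Proposition 4.5

Take $K$ columns of a Hadamard matrix of order less than $2K$, and stack each column on its negative. This gives $K$ orthogonal sign vectors of length at most $4K$.

At deployment $k$, select an unused vector whose inner product with $x_k$ is largest in absolute value. Choose its sign to make that product nonpositive, and call it $c_k$. Answer with a minimizer of $\langle c_b,x_k\rangle$ over $b\le k$. Later vectors have no smaller product, so these answers are best responses in the game with rewards $(1+c_b(a))/2$. Moreover $V^{x_k}\le1/2$.

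For any distribution $y$, the entries of $\sum_by_bc_b$ are symmetric about zero and have mean square $\|y\|_2^2\ge1/K$. Some entry is therefore at least $K^{-1/2}$, and the minimax theorem gives $V^*\ge\frac12+\frac1{2\sqrt K}$. □

### A.4. Proof of Theorem 4.6(a)

We adapt the suffix-averaging argument of Shamir & Zhang (2013). Write $v_k=V^{x_k}$ and $q_k=q^{x_k,y_k}$. At every state, $\langle q_k,x_k\rangle=v_k$, and for any policy $x$,
$$\langle q_k,x\rangle\ge V^x-\gamma\sup_s(V^x-v_k)(s).\tag{A.2}$$
Let $D(n)=\sup_{j,s}(v_j(s)-v_{j+n}(s))_+$. For a sequence $f$ with $f(0)=0$, let $\bar f(n)$ be the mean of $f(0),\dots,f(n)$. Since $\bar f(n)-\bar f(n-1)=(f(n)-\bar f(n))/n$,
$$f(n)=f(n)-\bar f(n)+\sum_{u=1}^n\frac{f(u)-\bar f(u)}u.\tag{A.3}$$
Fix $s$ and $t$, and take $f(u)=v_{t-u}(s)-v_t(s)$. Apply (2.2) on $[t-n,t]$ with comparator $x_{t-n}$, and use (A.2). This gives
$$f(n)-\bar f(n)\le\eta/8+\gamma\bar D(n).\tag{A.4}$$

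Let $c=\eta/(2\gamma(1-\gamma))$ and $d(n)=c((n+1)^\gamma-1)$. For $N=n+1\ge2$, concavity gives
$$\sum_{u=1}^Nu^\gamma\le\frac{N^{1+\gamma}-1}{1+\gamma}+\frac{1+N^\gamma}2,\qquad N^\gamma\le1+\gamma(N-1).$$
Consequently,
$$d(n)-(1+\gamma)\bar d(n)\ge\frac{c\gamma(1-\gamma)}2\Big(1-\frac1N\Big)\ge\frac\eta8.$$
Suppose $D(u)\le d(u)$ for $u<n$. Applying (A.3) to both $f$ and $d$, and using (A.4), gives $D(n)-d(n)\le\frac\gamma n(D(n)-d(n))$. By induction, $D\le d$.

Now apply (2.2) on $[0,t]$ with comparator $x^*$. Use (A.2) and the bound $v_j\le v_t+d(t)$ for $j\le t$. With $\Delta_t=\operatorname{Gap}(x_t)\le1$, $b=1+\eta^{-1}\log A$ and $\nu=\eta/8+d(k)$, we obtain
$$(t+1)(\Delta_t-H\nu)\le b+\gamma\sum_{j<t}(\Delta_j-H\nu)\qquad(t\le k).$$
The nonincreasing function $\psi(u)=\min\{1,(Hb/u)^{1-\gamma}\}$ satisfies $u\psi(u)=b+\gamma\int_0^u\psi$ for $u\ge Hb$. Induction therefore gives $\Delta_t\le H\nu+\psi(t+1)$. The claim follows from $H^{1-\gamma}\le e^{1/e}<3/2$ and $\nu\le c(k+1)^\gamma$. □

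## B. Proof of Theorem 4.6(b)

The construction has two amplifications. The first turns one-step overshoots into a temporary loss $\zeta=K^{-\mathcal O(1-\gamma)}$ at a prescribed time. The second turns such losses into a loss $\zeta^{\mathcal O(1-\gamma)}$. Notation in this appendix is local.

### B.1. Prescribing a Run

We work with *payoff games*, in which $Q_V=c+\gamma PV$ for real payoffs $c$. Action sets may depend on the state, and we start from a single *sink* of value zero.

If $|c|\le B_0$, the rewards $\frac12+c/(2B_0)$ define a game as in §2. Its gaps and effective step sizes are multiplied by $(1-\gamma)/(2B_0)$. Our $B_0$ depends only on $\gamma$, and the condition $\eta_{k+1}\le2\eta_k$ is scale invariant, so it suffices to treat payoff games. Player 1's action sets will have sizes that are powers of two. They can be equalized by repeating actions, which does not affect (2.1).

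All payoffs will be at most 3 in absolute value until Lemma B.1 is applied. Thus $|Q|\le B:=3H$.

A *near-run* is a sequence $(x_k,y_k)_{k\le K}$ with $x_0$ uniform such that, for $v_k=V^{x_k}$ and $q_k=Q_{v_k}y_k$, every state satisfies
$$x_{k+1}\propto x_ke^{\eta_kq_k},\qquad e_k:=\langle q_k,x_k\rangle-v_k\le2B^2\min\{1,\eta_k\}.$$

**Lemma B.1.** Given a near-run, there is a payoff game on the same states in which every run of (2.1) has values $v_0,\dots,v_K$. Its payoffs are bounded by $B_0=3+20B^2$, and player 1 has at most $4(K+2)$ times as many actions. In this game, the gap at time $n$ is at least $\max_s(v_0-v_n)(s)$.

*Proof.* Let $d$ be minimal with $2^d\ge K+2$. On the uniform space $\Omega=\mathbb F_2^d\times\mathbb F_2$, the signs $\omega_j(u,t)=(-1)^{\langle j,u\rangle+t}$ are three-wise independent. Put
$$h_k=3B^2\Big(\frac{\eta_{k+1}}{\eta_k}\omega_{k+1}-\omega_k\Big),\qquad\mu_j\propto\exp\sum_{i<j}\eta_ih_i=\exp\big(3B^2(\eta_j\omega_j-\eta_0\omega_0)\big).$$
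Under $\mu_0$, all signs have mean zero. Under $\mu_j$ with $j\ge1$, the means of $\omega_j$ and $\omega_0$ are $\tanh(3B^2\eta_j)$ and $-\tanh(3B^2\eta_0)$, and the other means vanish. So for $j\ne k$,
$$\langle h_k,\mu_j-\mu_k\rangle\ge3B^2\tanh(3B^2\eta_k)>2B^2\min\{1,\eta_k\}\ge e_k.$$

Give player 1 the actions $\mathcal A\times\Omega$ and player 2 the actions $0,\dots,K$. Action $k$ has the transitions and payoffs of the mixture $y_k$, plus the payoff $h_k-\langle h_k,\mu_k\rangle-e_k$.

Against $x_j\otimes\mu_j$ with continuation $v_j$, action $j$ yields exactly $v_j$ and every other action yields more. Hence $v_j$ is the value and $j$ is the unique best response. The next iterate is $x_{j+1}\otimes\mu_{j+1}$. The last claim follows from $V^*\ge v_0$. □

We build near-runs one state at a time. A *curve* is the sequence of values of an existing state, or a fixed mixture of such sequences. The next lemma uses one affine piece per iteration, as in lower bounds for subgradient methods (Harvey et al., 2019).

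**Lemma B.2.** Let $m\le K$. For $k\le m$, take vectors $g_k$ with entries in $[-1,1]$, numbers $u_k\in[0,1]$, and curves $w^k$ that are nondecreasing on $[k,K]$ with $w^k_k\in[0,1]$. Let $x_j\propto\exp\sum_{i<j}\eta_ig_i$, and suppose
$$\langle g_k,x_j-x_k\rangle+u_k-u_j+\gamma(w_j^k-w_k^k)\ge0\qquad(0\le j,k\le m).\tag{B.1}$$
Then the near-run extends to a new state whose curve equals $u$ on $[0,m]$ and is nondecreasing on $[m,K]$.

*Proof.* Let action $k$ of player 2 pay $g_k(a)-\langle g_k,x_k\rangle+u_k-\gamma w_k^k$ and move according to the mixture defining $w^k$. By (B.1), action $j$ is a best response at time $j\le m$, with value $u_j$. Use it when $j<m$.

For $t\ge m$, let $f_t(x)$ be the new state's value under $x$ with the time-$t$ continuation values. Then $f_{t+1}\ge f_t$. Let $(x_{t+1},y_t)$ be a saddle point of
$$\eta_tx^\top Q_{v_t}y-\mathrm{KL}(x\|x_t).$$
It satisfies the exponential update, and $f_t(x_{t+1})\ge f_t(x_t)$. So the curve is nondecreasing. Finally,
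$$\langle q_t,x_t\rangle\le\langle q_t,x_{t+1}\rangle=f_t(x_{t+1})\le f_t(x_t)+B\min\{2,\eta_tB\},$$
as a near-run requires. □

### B.2. The First Amplification

Set
$$L_k=\sum_{i<k}\eta_i,\qquad\Lambda=\log^2K,\qquad\ell_*=\lceil12\log(2K)\rceil,\qquad c_*=\frac{\sqrt{1-\gamma}}{3\Lambda},\qquad\zeta=\gamma^{2\ell_*+3}c_*^2.$$
We take $K$ large enough that $\ell_*\le\Lambda$.

Fix times $a\le n\le K$ with $L_n-L_a\le2\Lambda$. A *profile* of length $m\le n$ is an integer sequence $0\le h_0\le\dots\le h_{m-1}$ with $h_i=0$ for $i<a$. Its weight is
$$\Psi(h)=\sum_{i:h_i>0}(11/9)^{h_i}.$$
The next proof reduces this weight by a reweighting modeled on probabilistic bisection (Horstein, 1963).

**Lemma B.3.** Let $0\le\ell\le\ell_*$, $\Psi(h)\le0.92^{-\ell}$ and $0<c\le\gamma^\ell c_*$. One can add states to obtain a curve $w$ that is nondecreasing on $[m,K]$ and satisfies
$$w_m=0,\qquad w_i-w_{i+1}\ge\gamma c^2\eta_ih_i\quad(i<m).$$

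*Proof.* We induct on $\ell$. If $h=0$, which is forced when $\ell=0$, use the sink.

Otherwise, let $b$ be the least index such that $h_0,\dots,h_{b-1}$ carry at least $3/4$ of the weight. For $i<b$, put $\varepsilon_i=0$ if $h_i=0$ and $\varepsilon_i=1$ otherwise. Put $\varepsilon_i=-1$ for $b\le i\le m$. For each $k\le m$, the sequence
$$h_i^k=h_i+\varepsilon_k\varepsilon_i\qquad(i<k)$$
is a profile of length $k$. Its weight is at most $\frac{11}9\cdot\frac34\Psi(h)$ if $k<b$, and at most $(\frac9{11}\cdot\frac34+\frac{11}9\cdot\frac14)\Psi(h)$ if $k\ge b$. Both factors are below $0.92$. Let $w^k$ be the curve for $h^k$ with parameters $\ell-1$ and $c/\gamma$.

Give player 1 the actions $\pm1$, and let $g_k(\pm1)=\pm c\varepsilon_k$. The mean action at time $j$ is $\tanh(c\sum_{i<j}\eta_i\varepsilon_i)$. Since $\tanh'\in[\gamma,1]$ on $[-3c_*\Lambda,3c_*\Lambda]$,
$$\langle g_k,x_{i+1}-x_i\rangle=c^2\eta_i\varepsilon_k\varepsilon_i\chi_i\qquad\text{for some }\chi_i\in[\gamma,1].$$
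Let $d_i=\gamma h_i$ for $i<b$ and $d_i=h_i$ for $i\ge b$. Put $u_j=c^2\sum_{j\le i<m}\eta_id_i$. The weight bound gives $h_i\le\ell\le\Lambda$, so $u_j\in[0,1]$.

For $i<k$, we have $d_i+\varepsilon_k\varepsilon_i\chi_i\le h_i^k$. The only nontrivial case is $\varepsilon_i=1=-\varepsilon_k$, where $\gamma h_i-\chi_i\le\gamma(h_i-1)\le h_i-1$. Since $\gamma(w_i^k-w_{i+1}^k)\ge c^2\eta_ih_i^k$, summing over $j\le i<k$ proves (B.1) for $j<k$.

For $k\le i<m$, we have $d_i+\varepsilon_k\varepsilon_i\chi_i\ge0$, because opposite signs now force $d_i=h_i\ge1$. Together with $w_j^k\ge w_k^k$, this proves (B.1) for $j>k$. Lemma B.2 completes the induction. □

Write $\delta_{jk}=\min\{1,|L_j-L_k|\}$.

**Lemma B.4.** If $\Lambda\le L_n-L_a\le2\Lambda$ for some $a$, one can add states to obtain a curve $w$ that is nondecreasing on $[n,K]$ and satisfies $w_n=0$ and $w_j\ge\zeta\delta_{jn}$ for all $j$. We call the corresponding state a *notch at $n$*.

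*Proof.* Let $c=\gamma^{\ell_*+1}c_*$, so that $\zeta=\gamma c^2$. Put $u_j=c^2(L_n-L_{\max\{j,a\}})$ for $j\le n$.

For $k<a$, use $g_k=0$ and the sink. For $a\le k\le n$, use $g_k(\pm1)=\pm c$ and the curve of Lemma B.3 with parameter $c/\gamma$ for the length-$k$ profile $h_i=2\cdot\mathbf 1\{i\ge a\}$. This profile has weight at most $2K\le0.92^{-\ell_*}$.

For $a\le k$ and $j<k$, (B.1) follows from $1+\chi_i\le2$. In the other cases, its terms are nonnegative. Lemma B.2 gives a curve $w$ with the required bound for $j\le n$.

For $t>n$, the bound is immediate if $w_t\ge u_0$. Otherwise the actions $k<a$, which have constant value $u_0$, are unused by the saddle points on $[n,t)$. The mean action of player 1 is then $z_t=\tanh(c(L_t-L_a))$. As the continuation values do not decrease,
$$w_t\ge c(z_t-z_n)\ge\gamma c^2\delta_{tn}.\qquad\square$$

### B.3. The Second Amplification

Let $N$ be the least power of two with $N\ge3/(\gamma(1-\gamma)\zeta)$, and let $\bar L=2\Lambda(N+1)$. Then
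$$1+\bar L\le C_\gamma(\log K)^6K^{24\log(1/\gamma)}.\tag{B.2}$$
For large $K$, we also have $e^{-\Lambda/2}\le1/N$.

**Lemma B.5.** Suppose $\eta_i\le\Lambda$ for $a\le i<n$, and $L_n-L_a\ge\bar L$. Then some near-run has a state with $v_0-v_n\ge\frac18(1+2N)^{\gamma^2-1}$.

*Proof.* Working backward from $n$, choose $t_0<\dots<t_N=n$ with $\Lambda\le L_{t_r}-L_{t_{r-1}}\le2\Lambda$. Call $[t_{r-1},t_r)$ block $r$. Lemma B.4 provides a notch at every time in $[t_0,n]$.

*Coordinates.* Give player 1 the actions $(r,\iota)\in\{1,\dots,N\}\times\{0,1\}$, and let $\sigma$ be the logistic function. Given numbers $G_k(r)\in[-1,1]$, set
$$p_j(r)=\sigma\Big(\sum_{k<j}\eta_kG_k(r)\Big),\qquad g_k(r,\iota)=\iota G_k(r)-\eta_k^{-1}\log\big(1-p_k(r)+p_k(r)e^{\eta_kG_k(r)}\big).$$
Then $|g_k|\le1$, each pair of actions keeps total mass $1/N$, and
$$\langle g_k,x_j-x_k\rangle=\frac1N\sum_rG_k(r)\big(p_j(r)-p_k(r)\big).$$

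*The states.* Let $\bar p_j(r)=\sigma(-\sum_k\eta_k)$, where the sum is over times $k<j$ in block $r$. Put
$$\varphi(Y)=\tfrac12(1+Y/\Lambda)^{\gamma^2-1},\qquad b_r(m)=\varphi\big((L_m-L_{t_r})_+\big).$$
For $m=t_0,\dots,n$ in turn, we construct a state $m$ with prescribed values
$$u_j=\frac1N\sum_rb_r(m)\bar p_j(r)\qquad(j\le m).$$
The data for Lemma B.2 are as follows.

- For $k<t_0$, take $G_k=0$ and move to the sink.
- For $k<m$ in block $i$, take $G_k(r)=b_r(m)-\gamma^2b_r(k)$ for $r<i$, $G_k(i)=-1$, and $G_k(r)=0$ for $r>i$. Move to state $k$ with probability $\gamma$, and otherwise to the notch at $k$.
- For $k=m$, take $G_m(r)=b_r(m)$ and move to the notch at $m$.

*Suppressed actions stay suppressed.* We have $p_j(r)=\bar p_j(r)$ for $j\le\min\{t_r,m\}$. For $t_r\le j\le m$, put $Y=L_j-L_{t_r}$. Since $\varphi$ decreases, the logit of $p_j(r)$ is at most
$$-\Lambda+Y\varphi(Y)-\gamma^2\int_0^Y\varphi\le-\Lambda/2.$$
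Both $\sigma$ and $\sigma'$ are at most $1/N$ on $(-\infty,-\Lambda/2]$. Replacing $p$ by $\bar p$ therefore changes the left side of (B.1) by at most $\delta_{jk}/N$.

*Verification of (B.1).* For $k<t_0$, it holds because $u_k$ is the maximum of $u$. For $k\ge t_0$, the notch contributes at least $\gamma(1-\gamma)\zeta\delta_{jk}\ge3\delta_{jk}/N$. It suffices to show that, with $\bar p$ in place of $p$, the other terms sum to at least $-2\delta_{jk}/N$.

If $k=m$, they cancel. If $k<m$ lies in block $i$ and $j>k$, they are all nonnegative. If $k<m$ lies in block $i$ and $j<k$, they sum to
$$\frac1N\sum_r\big(G_k(r)-b_r(m)+\gamma^2b_r(k)\big)\big(\bar p_j(r)-\bar p_k(r)\big).$$
The first factor vanishes for $r<i$, and the second vanishes for $r>i$. The remaining term is at least $-2\delta_{jk}/N$.

Finally, at state $n$ we have $b_r(n)\ge\frac12(1+2N)^{\gamma^2-1}$ and $\bar p_0(r)-\bar p_n(r)\ge\frac14$ for every $r$. □

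### B.4. Short Windows

The remaining case uses the mechanism that slows Q-learning with harmonic step sizes (Szepesvári, 1997).

**Lemma B.6.** Suppose $a\le n$ and $L_n-L_a\le\bar L$, and either $a=0$ or $\eta_{a-1}>\Lambda$. There is a payoff game in which every run has gap at least $\frac14(1+\bar L)^{\gamma^2-1}$ at time $n$.

*Proof.* Index states by the numbers $\delta=1,\sqrt\gamma,\gamma,\dots$, ending with the first that is at most $1/(1+\bar L)$. All of them are at least $\delta_0=\gamma/(1+\bar L)$.

At state $\delta$, player 1 may *quit*, receiving $-\delta$ and moving to the sink. It may instead *stay*, receiving zero and moving to a state named by player 2. Thus $V^*=0$. Let $\Delta_k=\max_\delta(-v_k(\delta))\le1$, and let $p_k(\delta)$ be the probability of quitting. Then
$$-v_k(\delta)=p_k(\delta)\delta+(1-p_k(\delta))\gamma\Delta_k,$$
and the logit of $p_k(\delta)$ increases by $\eta_k(\gamma\Delta_k-\delta)$.

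Define $\lambda$ by $\sigma(\lambda)=\sqrt\gamma$, and suppose for now that all logits are at least $1+\lambda$ at time $a$. For $a\le k\le n$, put
$$M_k=1+\gamma\sum_{a\le i<k}\eta_i\Delta_i,\qquad Y_k=1+L_k-L_a.$$
Some state has $\sqrt\gamma M_k/Y_k\le\delta\le M_k/Y_k$. Its logit is at least $\lambda$, so $\Delta_k\ge\gamma M_k/Y_k$. By Bernoulli's inequality,
$$M_{k+1}\ge M_k(1+\gamma^2\eta_k/Y_k)\ge M_k(Y_{k+1}/Y_k)^{\gamma^2}.$$
Therefore
$$\Delta_k\ge\gamma(1+\bar L)^{\gamma^2-1}\ge\delta_0\qquad(a\le k\le n).\tag{B.3}$$

If $a=0$, enough copies of the quit action provide the required initial logit, and we are done.

If $a>0$, let $J$ be the least power of two with $J\ge4H/\delta_0$. Use one quit action and $J-1$ stay actions. Give player 2 two more actions, both leading to the sink. The action *rest* pays $-H/J$, and *kick* pays $-H/J+\mathbf 1\{\text{quit}\}-1/J$.

Under the uniform policy, every state $\delta$ has value $-H/J$, and both new actions are best responses. Let player 2 rest before time $a-1$ and kick at time $a-1$. For large $K$, the logits at time $a$ exceed $\Lambda-\log J\ge1+\lambda$.

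On $[a,n]$, the run analyzed above has $v_k(\delta)\le-\gamma\delta_0\le-\delta_0/2$. The new actions always yield at least $-\delta_0/2$, so that run remains valid. Continue it with any best responses and apply Lemma B.1. The gap at time $n$ is at least $\Delta_n-H/J\ge\Delta_n/2$, and (B.3) proves the lemma. □

### B.5. Conclusion

Fix $n\le K$, and let $a\le n$ be minimal such that $\eta_i\le\Lambda$ for all $a\le i<n$. If $L_n-L_a\ge\bar L$, apply Lemmas B.5 and B.1. Otherwise apply Lemma B.6. In either case, we obtain a payoff game whose gap at time $n$ is at least $\frac18(1+\bar L)^{\gamma^2-1}$. The disjoint union of these games has this gap at every time $n\le K$.

For $\gamma\ge1/2$,
$$24(1-\gamma^2)\log(1/\gamma)\le72\log2\cdot(1-\gamma)^2<50(1-\gamma)^2.$$
By (B.2), this strict inequality absorbs the logarithms and the rescaling of §B.1 once $K\ge K_0(\gamma)$.

Player 1 has $\mathcal O_\gamma(K\bar L)\le K^{18}$ actions. The recursion in Lemma B.3 has depth at most $\ell_*$ and branching at most $K+1$, so there are $\exp(\mathcal O(\log^2K))$ states. This proves Theorem 4.6(b). □
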